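# On the Limits of Tuning *A Priori* Weights in Greedy Sparse Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Divorra Escoda, Granai and Vandergheynst guide Matching Pursuit (MP) and Orthogonal Matching Pursuit (OMP) with *a priori* weights. They bound the rate of convergence in terms of the quality of the weights, and observe experimentally that the penalty β given to unlikely atoms is easy to tune. We show how far these findings can be extended.

For Weighted-OMP over general dictionaries, the least mean residual energy over $N$ iterations is NP-hard to approximate within a factor $N^{1-c}$, for every fixed $c\in(0,1)$. Yet every β is within a factor $N$ of optimal.

For Weighted-MP we construct, for any $\mu>0$ and $K>1$, one basis with cumulative coherence at most μ and a single penalized atom. In this basis, a function from $[1/2,1]$ to a certain interval $[\lambda_0,K\lambda_0]$ gives the exponential rate of some signal, as β varies, if and only if it is a pointwise limit of continuous functions. In the same basis it is NP-hard to decide whether some β gives zero error after a given number of iterations. All results are worst-case statements in exact arithmetic.

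**Index Terms**

Sparse Approximations, Weighted Matching Pursuit, *A Priori* Knowledge, Cumulative Coherence, Rate of Convergence, Parameter Search, NP-Hardness.

**Contents**

- I. Introduction
- II. Weighted Greedy Algorithms: Known Results
- III. Tuning the Penalty of Weighted-OMP
- IV. Influence of the Penalty on Weighted-MP
- V. Examples: Ideal Priors and Perturbed Signals
- VI. Conclusions
- Appendix
- References

## I. Introduction

A greedy pursuit approximates a signal by repeatedly choosing the atom most correlated with the residual [2], [3]. Its classical guarantees [4], [5] require an incoherent dictionary, and dictionaries suited to natural signals seldom are. In [1], Divorra Escoda, Granai and Vandergheynst compensate for this by multiplying each correlation by an *a priori* weight before the selection. They prove an exponential error bound that depends on the quality of the weights. In their experiments the weights take two values, 1 and a penalty β. The measured error has a single optimum in the model parameters, from which they conclude that an iterative search will locate it.

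Two improvements suggest themselves. The first is a theorem saying that the true rate, like its bound, responds in an orderly way to the weights. The second is a theorem saying that a good β can be found efficiently. We show that the first is false and that the second would imply P = NP.

Convergence guarantees for greedy selection are known under incoherence [1], [5] and for weighted coordinate selection rules [6]. The worst-case rate of unweighted MP in infinite dimension is determined in [7]. Closest to our subject, Davis, Mallat and Avellaneda [8] showed that MP can be chaotic and that best approximation is NP-hard. Concerning tuning, other weighted versions of OMP are examined numerically in [9], the Lasso path can have exponentially many segments [10], and certain one-parameter greedy heuristics can be tuned efficiently [11]. To our knowledge, neither the dependence of the true rate on the weights nor the complexity of choosing them has been determined.

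Several of our tools are borrowed. Storing a tape in a Cantor set and updating it by piecewise affine maps comes from [12]–[14]. Computations have been embedded in the simplex method [15] and in online gradient descent [16]. A single real variable encodes a whole assignment in [17], and products of orthogonal projections are studied in [18]. The main difficulty here is that, in a nearly orthonormal basis, two competing atoms are both eventually selected. The weight can then act only through the order of their selection.

The main results are:

- An inapproximability bound, with the optimal exponent, for the parameter search of [1] applied to Weighted-OMP over general dictionaries.
- A characterization of the possible rates of Weighted-MP as functions of β, within a prescribed range, in one nearly orthonormal basis.
- NP-hardness of minimizing the final error of Weighted-MP over β in that basis.
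- Examples showing that, in redundant dictionaries, the same rates occur with an ideal prior, and also on open sets of signals.

## II. Weighted Greedy Algorithms: Known Results

The following notation is used throughout.

- $\mathcal D=\{g_i: i\in\Omega\}$ is a finite set of unit vectors spanning a real Euclidean space, with weights $w_i\in(0,1]$.
- Both algorithms start from $r_0=f$ and select an atom maximizing $w_i|\langle r_n,g_i\rangle|$. Weighted-MP sets $r_{n+1}=r_n-\langle r_n,g_i\rangle g_i$. Weighted-OMP projects $f$ onto the orthogonal complement of all selected atoms.
- A *run* is the sequence obtained from any way of breaking ties.
- The weighted cumulative coherence is $\mu_1^w(m)=\max_{|\Lambda|=m}\max_{i\notin\Lambda}\sum_{l\in\Lambda}w_iw_l|\langle g_i,g_l\rangle|$. With unit weights it is written $\mu_1(m)$.
- For the support Γ of a sparsest representation of $f$, $\epsilon_{max}=\max_{i\in\Gamma}(1-w_i^2)$.
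- *Penalized* atoms have weight β. All other atoms have weight 1.

### A. Rate of Convergence

For exactly sparse signals, Theorems 5 and 6 of [1] read as follows.

***Theorem 1:*** (*Divorra Escoda, Granai & Vandergheynst* [1]) Let $f$ be $m$-sparse and let $\mu_1^w(m-1)+\mu_1^w(m)<1-\epsilon_{max}$. Then Weighted-MP/OMP selects only atoms of Γ, and
$$\|r_n\|^2\le\Big(1-\frac{1-\mu_1^w(m-1)-\epsilon_{max}}{m}\Big)^n\|f\|^2 .$$

We compare this bound with the true rate.

***Definition 1:*** A function $\lambda:[1/2,1]\to(0,\infty)$ is the *rate curve* of $f$ if, for every β and every run of Weighted-MP,
$$\lim_{n\to\infty}-\tfrac1n\log\|r_n\|=\lambda(\beta).$$

A real function is of *Baire class one* if it is a pointwise limit of continuous functions. On an interval, this holds if and only if the preimage of every open set is a countable union of closed sets [19, Sec. 24].

### B. Parameter Search

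Section V-D.4 of [1] tunes the model by minimizing
$$\mathcal E_N(\beta)=\frac1N\sum_{n=0}^{N-1}\|r_n\|^2 .$$
Since $\|f\|^2/N\le\mathcal E_N(\beta)\le\|f\|^2$, every β is optimal within a factor $N$. In all complexity statements, $N$ is given in unary.

## III. Tuning the Penalty of Weighted-OMP

### A. Hardness of the Parameter Search

***Theorem 2:*** Let φ be a formula in conjunctive normal form with $k$ variables and at most three literals per clause, and let $N\ge k+2$. In time polynomial in $N$ and the size of φ, one can construct a dictionary (listed by rational vectors, to be normalized), a set of penalized atoms, and a rational signal $f$. The signal is a combination of two unpenalized atoms, and Weighted-OMP behaves as follows.

1) If φ is satisfiable, there is $\beta\in(1/2,1)$ for which every run has $r_{k+2}=0$.
2) Otherwise, $\|r_N\|^2\ge0.9\|f\|^2$ for every $\beta\in(0,1]$ and every run.

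The prior here never penalizes a correct atom, so $\epsilon_{max}=0$. The idea is to make the algorithm solve linear equations that locate β by bisection. The outcomes of the bisection form a truth assignment.

*Proof:* Put $\eta=1/(10N)$ and $\delta=10^{-k-1}$. Let $x$ be a vector of unknowns with coordinates $x_1,\dots,x_k$ and $y_{C,l}$, where $C$ is a clause and $1\le l\le N$. Define affine functions of $x$ by
$$\tau_1=1,\qquad \tau_{j+1}=(1-2^{-j})\tau_j+2^{-j}(x_j-\delta/2).$$
Let $\ell_C$ be the sum over the literals of $C$ of $x_j-\tau_j$ for a positive literal, and of $\delta-(x_j-\tau_j)$ for a negated one. We use the following affine functions ψ, each with a priority ω.

| Function | Priority | Weight |
|---|---|---|
| $\psi_{j,0}=\tau_j-x_j$ | $10^{-j}$ | β |
| $\psi_{j,1}=\tau_j+\delta-x_j$ | $\frac34\,10^{-j}$ | 1 |
| $\psi_{C,l}=1+\delta/2-\ell_C-y_{C,l}$ | $10^{-k-1}$ | 1 |
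| $\psi_{end}=1$ | $10^{-k-1}$ | 1 |

Suppose that $x_i=\tau_i+\delta s_i$ with $s_i\in\{0,1\}$ for $i<j$, and that all other unknowns vanish. Then
$$\tau_j=1+\delta\sum_{i<j}2^{-i-1}(2s_i-1).\tag{1}$$
All later $\tau_i$ lie between $-\delta/2$ and $\tau_j$. Hence $|\psi(x)|\le5$ for every function in the table. Also $\|\nabla\tau_i\|_1\le1$, so $\|\nabla\psi\|_1\le7$.

*The dictionary.* Add two orthonormal directions $e_0,e_*$ to the space of unknowns, and let $f=e_0-\eta e_*$. The atoms are $e_*$, with weight 1, and the normalizations of
$$\tilde g_\psi=e_*\pm\delta^2\omega\,\big(\eta\psi(0)e_0+\nabla\psi\big).$$
The sign is chosen to make the coefficient of $e_0$ nonnegative. The signal is a combination of $e_*$ and $\tilde g_{\psi_{end}}$. The bounds above give $1<\|\tilde g_\psi\|\le1+\delta^4$ and $|\langle f,\tilde g_\psi\rangle|\le\eta$. Therefore $e_*$ is selected first.

The vector $e_0+\eta x$ is orthogonal to $\tilde g_\psi$ exactly when $\psi(x)=0$. So from now on the residual is zero if the selected equations $\psi=0$ are inconsistent. If they are consistent, it equals
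$$\frac{e_0+\eta x}{1+\eta^2\|x\|^2},\tag{2}$$
where $x$ is their solution of least norm. The next atom thus maximizes the *score* $w\,\omega\,|\psi(x)|$ divided by $\|\tilde g_\psi\|$. This divisor changes a ratio of scores by a factor at most $1+\delta^4$, which affects none of the strict comparisons below.

*The next $k$ selections.* Suppose one equation $\psi_{i,s_i}$ has been selected for each $i<j$. This system is triangular, so $x$ has the form assumed in (1).

The score of $\psi_{j,1}$ exceeds $\frac34 10^{-j}$. Equations with a larger index, the clause equations and $\psi_{end}$ score at most $\frac12 10^{-j}$. The unselected equations with a smaller index score at most $\delta/10=10^{-k-2}$. Hence, for every β, the algorithm selects $\psi_{j,0}$ or $\psi_{j,1}$. After $k+1$ iterations it has produced an assignment $s$.

Every assignment $s$ can be forced. Let $\tau^*$ be the value of $\tau_{k+1}$ in (1), and take
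$$\beta(s)=\tfrac34(1+\delta/\tau^*).$$
As long as the run follows $s$, the score of $\psi_{j,1}$ divided by that of $\psi_{j,0}$ is $(1+\delta/\tau_j)/(1+\delta/\tau^*)$. By (1), $\tau^*-\tau_j$ has the sign of $2s_j-1$ and modulus at least $\delta2^{-k-1}$. The ratio therefore differs from 1 by at least $\delta^3$, in favor of $\psi_{j,s_j}$.

*The remaining selections.* Now $\ell_C$ equals δ times the number of true literals of $C$. In units of $10^{-k-1}$, the scores are:

- $1+\delta/2$ for the equations of a violated clause;
- $1$ for $\psi_{end}$;
- at most $1-\delta/2$ for everything else.

If $s$ satisfies φ, the inconsistent equation $\psi_{end}=0$ is selected and $r_{k+2}=0$. Otherwise the next $N$ selections are equations of violated clauses, since each changes only its own unknown $y_{C,l}$. After $N$ iterations in total, $\|x\|^2\le4N$. By (2), $\|r_N\|^2\ge(1+4N\eta^2)^{-1}\ge0.9\|f\|^2$. ■

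***Corollary 1:*** For each fixed $c\in(0,1)$, approximating $\inf_\beta\mathcal E_N(\beta)$ for Weighted-OMP within a factor $N^{1-c}$ is NP-hard.

*Proof:* In the two cases of Theorem 2, the infimum is respectively at most $(k+2)\|f\|^2/N$ and at least $0.9\|f\|^2$. Take $N=\lceil(2k+4)^{1/c}\rceil$. ■

By Section II-B, the exponent cannot be improved.

### B. Example: Exponentially Many Local Minima

Let φ consist of the single literal $s_k$, and let $N\ge 2k+4$. The numbers $\beta(s)$ decrease as $s$ increases in binary order, and the last digit of $s$ alternates. Along these $2^k$ penalties, $\mathcal E_N$ alternates between values at most $(k+2)\|f\|^2/N$ and values at least $0.9\|f\|^2$.

## IV. Influence of the Penalty on Weighted-MP

The dictionary of Section III is highly coherent and grows with the instance. For Weighted-MP neither feature is needed.

### A. Rate of Convergence and Final Error

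***Theorem 3:*** There is an absolute constant $d$ such that, for every $\mu>0$, there is $\lambda_0>0$ with the following property. For every $K>1$ there is a basis of $\mathbb R^d$, with $\mu_1(d-1)\le\mu$ and one penalized atom, in which a function $\lambda:[1/2,1]\to[\lambda_0,K\lambda_0]$ is the rate curve of some signal if and only if it is of Baire class one.

For instance, the rate can be continuous and monotone on no interval. It can equal $K\lambda_0$ on any prescribed closed set of penalties and $\lambda_0$ elsewhere. It can also increase strictly as β decreases, that is, as the prior becomes less reliable.

***Theorem 4:*** The basis in Theorem 3 can be chosen so that the following problem is NP-hard: given a rational signal and $N$, decide whether some $\beta\in[1/2,1]$ gives $r_N=0$. On the hard instances the answer does not depend on how ties are broken.

So, unless P = NP, $\inf_\beta\|r_N\|$ cannot be approximated within any finite factor in polynomial time, even in this one basis.

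### B. Preliminary Propositions

Both theorems rest on an exact simulation of the following systems. In Definitions 2 and 3 we write $w_1=\beta$ and $w_j=1$ for $j\ne1$.

***Definition 2:*** A *switched system* assigns to each $s\in\{0,1\}^k$ an affine map $\Phi_s$ of $\mathbb R^k$ and a *gain* $\gamma_s\in[0,1]$. A *pattern* of $z\in\mathbb R^k$ is any $s$ with $s_j=1$ when $z_j<w_j$ and $s_j=0$ when $z_j>w_j$. An *orbit* satisfies $z(t+1)=\Phi_{s(t)}z(t)$, where $s(t)$ is a pattern of $z(t)$. A point is *admissible* if all its orbits stay in $Z=[1/2,3/2]^k$, for all $\beta\in[1/2,1]$.

***Proposition 1:*** Fix the maps $\Phi_s$ and $\mu>0$. There are $d$, depending only on $k$, and $\kappa\in(0,1)$, such that for every choice of gains there exist:

- a basis of $\mathbb R^d$ with $\mu_1(d-1)\le\mu$, containing two atoms $g^+,g^-$;
- an injective rational matrix $R$.

They have the following property. Penalize either $g^-$ alone or all atoms except $g^+$, with $\beta\in[1/2,1]$. If $z(0)$ is admissible, then for each run of Weighted-MP on $R(1,z(0))$ there is an orbit with
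$$r_{6dt}=\kappa^{36t}\,\gamma_{s(0)}\cdots\gamma_{s(t-1)}\,R(1,z(t))\qquad(t\ge0).\tag{3}$$

The proof takes three lemmas. The first reduces switching to pairwise comparisons.

***Definition 3:*** A *gated system* has a state $a\in\mathbb R^P$ and $G$ *gates*, each given by two linear forms $y_{j,0},y_{j,1}$. Set $\sigma_j=1$ if $w_jy_{j,1}(a)>y_{j,0}(a)$ and $\sigma_j=0$ if the reverse inequality holds, allowing either value in a tie. The next state is
$$a^+=Aa+\sum_j\sigma_j\,y_{j,1}(a)\,c_j ,$$
for a fixed matrix $A$ and fixed vectors $c_j$. We write $\mathcal C$ for the compact set where $a_1=1$, $\|a\|_\infty\le2$ and all $y_{j,i}(a)\ge1/4$.

***Lemma 1:*** Every switched system has an associated gated system with the following properties. Its forms are rational and depend only on $k$, and $A,c_j$ depend continuously on the gains. For $z\in Z$, two steps lead from $a(z)=(1,(1,z),0,0)$ to $\gamma_s\,a(\Phi_sz)$, where $s$ is a pattern of $z$. Both $a(z)$ and the intermediate state lie in $\mathcal C$.

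*Proof:* Write $a=(\rho,x,\bar x,h)$, with $x,\bar x\in\mathbb R^{k+1}$ indexed from 0 and $h\in\mathbb R^k$. For $j=1,\dots,k$ use a *test gate*
$$y_{j,1}=\rho,\qquad y_{j,0}=x_j+2\bar x_0 .$$
For each $s'\in\{0,1\}^k$ and $0\le i\le k$ use a *routing gate* $j=(s',i)$ with
$$y_{j,1}=x_i+\bar x_i,\qquad y_{j,0}=y_{j,1}+x_0+\sum_{l:s'_l=0}h_l+\sum_{l:s'_l=1}(\bar x_0-h_l)-\frac\rho4 .$$
Let $\Psi_s$ be the linear map sending $(1,z)$ to $\gamma_s(1,\Phi_sz)$. The updates are
$$h_j^+=\sigma_jy_{j,1},\quad \bar x^+=x,\quad x^+=\sum_{s'}\Psi_{s'}\big(\sigma_{(s',i)}\,y_{(s',i),1}\big)_{i=0}^k,\quad \rho^+=x_0^++\bar x_0^+ .$$

At $a(z)$, the test gates return a pattern $s$, and every routing gate has $y_{j,0}-y_{j,1}=3/4$. The next state is $(1,0,(1,z),s)$. There the test gates return 0. For a routing gate, $y_{j,0}-y_{j,1}$ is the Hamming distance from $s$ to $s'$ minus $1/4$. Thus only the routing gates with $s'=s$ return 1, and the next state is $\gamma_sa(\Phi_sz)$. At both states all forms are at least $1/4$. ■

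We now build the basis. Let
$$\Xi=(\mathbb R^2)^G,\qquad B=\mathbb R^P\oplus\mathbb R^P\oplus(\mathbb R^P\oplus\Xi),\qquad V=\Xi\oplus B,\qquad M=\dim V .$$
The matrix $Q=I-\frac2M\mathbf 1\mathbf 1^T$ is symmetric and orthogonal, and all its entries have modulus at least $2/M$. Fix a linear map $T$ of $V$ and a small rational κ, and put $\varepsilon=\kappa^3$. The signal space is $\Xi\oplus\mathbb R^{3M}$, of dimension $d=2G+3M$.

*Relay atoms.* Put $S_1=S_2=\kappa I$ and $S_3=\kappa^4T$, with indices taken modulo 3. For small κ there are isometries $J_i:V\to\mathbb R^{3M}$ with $J_{i+1}^TJ_i=S_i$, because the prescribed block Gram matrix is positive definite. After a rotation, $J_1$ is the coordinate inclusion. The $i$th block of relay atoms consists of the columns of
$$U_i=(J_i-J_{i+1}S_i)(I-S_i^TS_i)^{-1/2}Q .$$
These columns are orthonormal and orthogonal to the range of $J_{i+1}$. Selecting each of them once, in any order, therefore maps
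$$J_io\ \longmapsto\ J_{i+1}S_io\qquad(o\in V)\tag{4}$$
and leaves the Ξ-component unchanged.

*Gate atoms.* In $\mathbb R^2$ take the unit vectors $p_0=(1,0)$ and $p_1=(-2\varepsilon^2,1-\varepsilon^4)/(1+\varepsilon^4)$. Removing the component along $p_i$, and then along the other vector, is the map $\varepsilon^2\Pi_i$, where
$$\Pi_0=\frac{2}{(1+\varepsilon^4)^2}\begin{pmatrix}0&1-\varepsilon^4\\0&2\varepsilon^2\end{pmatrix},\qquad\Pi_1=\Pi_0^T .$$
The difference $\Pi_1-\Pi_0$ is invertible, also at $\varepsilon=0$. This is how the order of two selections will be recorded.

For $\sigma\in\{0,1\}^G$, let $\Pi_\sigma$ act on the $j$th plane of Ξ by $\Pi_{\sigma_j}$. On Ξ, $\Pi_0$ and $\Pi_1$ refer to constant σ. Let $p_{j,i}$ be the copy of $p_i$ in the $j$th plane. The gate atoms are
$$g_{j,i}=\frac{p_{j,i}-\varepsilon J_1(p_{j,i},0)}{\sqrt{1+\varepsilon^2}} .$$
Put $g^+=g_{1,0}$ and $g^-=g_{1,1}$. Under either weighting of Proposition 1, the weight of $g_{j,1}$ is $w_j$ times that of $g_{j,0}$.

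A *state* $X=(\xi,v,b)\in\Xi\oplus\Xi\oplus B$ represents the residual $[X]=\xi+\varepsilon J_1(v,b)$. We also use the coordinates $u,q$ defined by
$$\xi=u+\varepsilon^2q,\qquad v=q-u .$$
The *sweep* with orders σ sends $X$ to the state $X'$ given by
$$\xi'=q+\Pi_\sigma u,\qquad (v',b')=To,\qquad\text{where } o=(q-\varepsilon^2\Pi_\sigma u,\;b).\tag{5}$$

***Lemma 2:*** Fix $C$. For all small κ and all $T$ with $\|T\|\le C$, the $d$ atoms have Gram matrix $I+O(\kappa)$. Suppose that $\|X\|\le C$ and that all $\langle u,p_{j,i}\rangle\ge1/4$. Suppose also that all coordinates of $Qo$ have modulus at least 1, for every σ obeying the rule
$$\sigma_j=1\ \text{ if }\ w_j\langle u,p_{j,1}\rangle>\langle u,p_{j,0}\rangle,\qquad \sigma_j=0\ \text{ if }\ w_j\langle u,p_{j,1}\rangle<\langle u,p_{j,0}\rangle .$$
Then $d$ iterations of Weighted-MP map $[X]$ to $\varepsilon^2[X']$, for one such σ.

*Proof:* Implied constants depend only on $C,G,M$. The gate atoms are within $O(\varepsilon)$ of the standard basis of Ξ, and $U_i=J_iQ+O(\kappa)$. This gives the Gram estimate.

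We use the following observation. Suppose that the correlations with a block of atoms have modulus between $\ell/5$ and $O(\ell)$, and that all other correlations are $O(\kappa\ell)$. A selection from the block cancels one correlation and changes the others by $O(\kappa\ell)$. Since the weights lie in $[1/2,1]$, the next selections are exactly the atoms of that block, once each.

Write
$$[X]=\big(u-\varepsilon J_1(u,0)\big)+\big(\varepsilon^2q+\varepsilon J_1(q,b)\big).$$
The second term is orthogonal to the gate atoms. Their correlations are $\sqrt{1+\varepsilon^2}\,\langle u,p_{j,i}\rangle$, while those of the relay atoms are $O(\varepsilon)$. So the gate atoms are selected first. Different gates are orthogonal, so the order within gate $j$ is decided by its two initial weighted correlations. These selections replace $u$ by $\varepsilon^2\Pi_\sigma u$, leaving the residual $\varepsilon^2\xi'+\varepsilon J_1o$.

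For $i=1,2,3$, put $\ell=\varepsilon\kappa^{i-1}$. Since $\varepsilon^2\le\kappa\ell$,
$$\varepsilon^2\xi'+\ell J_io=\ell\,\big(U_iQo+O(\kappa)\big).$$
By the observation and (4), the three relay blocks are selected in turn. The final residual is $\varepsilon^2\xi'+\varepsilon\kappa^6J_1To=\varepsilon^2[X']$. ■

It remains to choose $T$. One sweep will make the comparisons, a second will read their outcomes, and a third will write the next state.

***Lemma 3:*** For the gated system of Lemma 1 there is $C$ with the following property. For all small κ and all gains, there are $T$ with $\|T\|\le C$ and an injective rational linear map $X_0$ from $\mathbb R^P$ to states. For $a\in\mathcal C$, three successive sweeps lead from $X_0(a)$ to $X_0(a^+)$, and each satisfies the hypotheses of Lemma 2.

*Proof:* *The encoding.* Define $u(a)\in\Xi$ by $\langle u(a),p_{j,i}\rangle=y_{j,i}(a)$. Choose an integer $L\ge1$ such that $\|\Pi_\sigma u(a)\|_\infty\le L/4$ for all σ, all $a\in\mathcal C$ and all small ε. Let $\theta\in\Xi$ equal $(2L,L)$ in every plane. For an integer $H$ chosen below, put $\hat a=(Ha_1,a_2,\dots,a_P)$. The state $X_0(a)$ has
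$$u=u(a),\qquad q=a_1\theta,\qquad b=(\hat a,0,0).$$
Denote its other coordinates by $\xi_0(a)$ and $v_0(a)$. The orders σ of its sweep are exactly outcomes of the gates at $a$.

If $e=\Pi_\sigma u(a)$, then $(\Pi_1-\Pi_0)^{-1}(e-\Pi_0u(a))$ equals $\sigma_ju(a)$ in the $j$th plane. Its inner product with $p_{j,1}$ is $\sigma_jy_{j,1}(a)$. Hence there is a linear map $F$, independent of σ, with $F(a,e)=a^+$ for such $e$.

*Equations for $T$.* Treat $\chi=(a,e)\in\mathbb R^P\oplus\Xi$ as a free variable. Define two states $X_1,X_2$, linear in χ. The first is
$$\xi_1=a_1\theta+e,\qquad (v_1,b_1)=\big(0,(0,\hat a,0)\big)-\varepsilon^2T(e,0).$$
The second has
$$\xi_2=q_1+\Pi_0u_1,\qquad b_2=\big(0,0,(\hat a,e)\big),$$
and $v_2$ is determined by
$$q_2+\Pi_0u_2=\xi_0(F\chi).\tag{6}$$
The left side of (6) equals $\big((I+\Pi_0)\xi_2+(I-\varepsilon^2\Pi_0)v_2\big)/(1+\varepsilon^2)$, so $v_2$ exists and is unique. Put $o_i=(q_i-\varepsilon^2\Pi_0u_i,\,b_i)$ for $i=1,2$. We require, for all $a$ and χ,
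$$\begin{aligned}T\big(a_1\theta,(\hat a,0,0)\big)&=\big(0,(0,\hat a,0)\big),\\ T\,o_1(\chi)&=\big(v_2(\chi),b_2(\chi)\big),\\ T\,o_2(\chi)&=\big(v_0(F\chi),(\widehat{F\chi},0,0)\big).\end{aligned}\tag{7}$$
Take $e=\Pi_\sigma u(a)$. By (5)–(7), the sweeps with orders $\sigma,0,0$ lead from $X_0(a)$ through $X_1$ and $X_2$ to $X_0(a^+)$.

*The limiting case.* All the maps just defined depend on $T$ only through $\varepsilon^2T$. They are continuous in ε, $\varepsilon^2T$ and the gains. When $\varepsilon=0$ and $\varepsilon^2T=0$, we have
$$u_1=a_1\theta+e,\qquad u_2=(I+\Pi_0)u_1 .$$
The vectors $o$ of the three sweeps are then
$$\big(a_1\theta,(\hat a,0,0)\big),\qquad\big(a_1\theta+e,(0,\hat a,0)\big),\qquad\big(u(F\chi)-\Pi_0u_2,(0,0,(\hat a,e))\big).\tag{8}$$

Let $a\in\mathcal C$ and $\|e\|_\infty\le L/4$. In every plane, the first coordinates of $u_1$ and $u_2$ are at least $7L/4$, and the second lie in $[3L/4,5L/4]$. This forces the order 0 in the last two sweeps, with a margin.

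Each vector in (8) is $H$ times a standard basis vector, plus a vector of norm at most some $C_1$ independent of $H$ and of the gains. Choose $H\ge M(C_1+2)$. Then all coordinates of $Qo$ have modulus at least 2. By compactness, the hypotheses of Lemma 2 hold whenever ε and $\varepsilon^2T$ are small enough.

*Solving for $T$.* The three lines of (7) prescribe $T$ on $P$, $P+2G$ and $P+2G$ vectors, which is $M$ in total. They thus have the form $T\mathcal I=\mathcal O$, with $M\times M$ matrices.

In the limiting case $\mathcal I$ is invertible. Indeed, take a sum of three vectors of the forms (8), with independent arguments. The three components of its $B$-part determine all arguments except the $e$ of the second vector. Its Ξ-part then determines that one.

So $\|\mathcal O\mathcal I^{-1}\|\le C_2$ in the limiting case, uniformly over the compact set of gains. For small ε, the continuous map $T\mapsto\mathcal O\mathcal I^{-1}$ sends the ball $\|T\|\le C_2+1$ into itself. Brouwer's theorem gives a solution of (7). Finally, take $C\ge C_2+1$ large enough to bound the three states. ■

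*Proof of Proposition 1:* Define $R$ by $R(1,z)=[X_0(a(z))]$. Take κ small enough for Lemmas 2 and 3, and so that the atoms form a basis with $\mu_1(d-1)\le\mu$. One step of the switched system takes two steps of the gated system, hence six sweeps and $6d$ iterations. These contribute a factor $\varepsilon^{12}=\kappa^{36}$. Since Weighted-MP commutes with scaling, (3) follows. ■

### C. Proofs of the Main Results

Consider a Turing machine with finitely many binary tapes and three additional features:

- an instruction READ, returning the next digit of a binary expansion of $2\beta-1$;
- two registers $p,p'\in[0,1]$, initially zero, with the operations $p'\leftarrow0$, $p'\leftarrow p'/2$, $p'\leftarrow(p'+1)/2$ and $p\leftarrow p'$;
- an absorbing control state ERASE.

Such a machine is a switched system, with the following coordinates.

*Tapes and control.* As in [12]–[14], a half-tape $(\omega_1,\omega_2,\dots)$ is stored as $1+\sum_{n\ge1}(2\omega_n-1)3^{-n}$. This number lies in $[1/2,3/2]$, and it is below 1 if $\omega_1=0$ and above 1 if $\omega_1=1$. Inserting or deleting a known first symbol is affine. Control bits are stored as $1/2$ or $3/2$, and the registers as $1/2+p$ and $1/2+p'$.

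*Reading β.* Start with $z_1=3/4$ and $z_2=9/8$. READ returns $s_1$ and performs
$$z_1\leftarrow z_1+(2s_1-1)(z_2-1),\qquad z_2\leftarrow1+(z_2-1)/2 .$$
This is bisection of $[1/2,1]$. It produces a binary expansion of $2\beta-1$ however ties are resolved.

*Gains.* The last coordinate is a first-order sigma-delta accumulator, started at $1/2$. Call a step a *tick* if $s_k=0$. At every step, add $p/2$ to $z_k$, and subtract $1/2$ if the step is a tick. This keeps $z_k$ in $[1/2,3/2]$. Consequently, the number of ticks before time $t$ differs from $\sum_{t'<t}p(t')$ by at most 2. The gain is 0 in the state ERASE. Otherwise it is γ at a tick and 1 at any other step.

For each pattern all updates are affine, and every initial configuration is admissible. We fix one machine that chooses, according to its first input symbol, between the two routines below. This fixes $d$. Proposition 1 then supplies κ, depending only on μ. Put
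$$\lambda_0=\frac{6\log(1/\kappa)}{d},\qquad\gamma=\kappa^{36(K-1)},$$
and penalize $g^-$.

*Proof of Theorem 3:* Let λ be of Baire class one, and write $\lambda=\lambda_0(1+(K-1)h)$. Then $h$ is the pointwise limit of continuous functions $h_j$ with values in $[0,1]$.

Choose increasing integers $n_j$ such that $h_j$ oscillates by at most $2^{-j}$ on each of the $2^{n_j}$ equal closed subintervals of $[1/2,1]$. For each subinterval, tabulate a $j$-digit binary number within $2^{1-j}$ of $h_j$ there. Write these tables one after another, in a self-delimiting code, on an infinite input tape.

In round $j$, the first routine calls READ until $n_j$ digits are known. It looks up the corresponding entry, builds it in $p'$, and copies it to $p$. Every round ends, so $p(t)\to h(\beta)$ on every orbit. The frequency of ticks therefore tends to $h(\beta)$.

The norm $\|R(1,z)\|$ is bounded above and away from zero on $Z$. By (3),
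$$-\frac{\log\|r_{6dt}\|}{6dt}\ \longrightarrow\ \frac{36\log(1/\kappa)+h(\beta)\log(1/\gamma)}{6d}=\lambda(\beta).$$
Since $\|r_n\|$ is nonincreasing, the same limit holds along all $n$.

Conversely, let λ be the rate curve of a signal. The pairs consisting of a penalty and a run for it form a closed subset $Y$ of $[1/2,1]\times\Omega^{\mathbb N}$, so $Y$ is compact. Its projection π onto $[1/2,1]$ is surjective. No residual vanishes, because λ is finite. Thus the functions $-\frac1n\log\|r_n\|$ are continuous on $Y$, and they converge to $\lambda\circ\pi$.

For an open set $U$, it follows that $(\lambda\circ\pi)^{-1}(U)$ is a countable union of compact sets. So is its image under π, which is $\lambda^{-1}(U)$. Hence λ is of Baire class one. ■

*Proof of Theorem 4:* The second routine reads a Boolean formula from its tape and calls READ once for each variable. It evaluates the formula on the resulting assignment. It enters ERASE if the formula is true and idles otherwise. The decision takes fewer than $t_0$ steps, where $t_0$ is polynomial in the length of the formula.

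The tapes are eventually zero, so $f=R(1,z(0))$ is a rational vector computable in polynomial time. Put $N=6dt_0$. If the formula is satisfiable, choose β inside the dyadic interval of a satisfying assignment. Then (3) gives $r_N=0$ on every run. If it is not satisfiable, no gain is ever zero, and $r_n\ne0$ for every β, every run and every $n$. ■

### D. Relation with the Weighted Cumulative Coherence

Consider a basis of $\mathbb R^m$ with $\mu_1(m-1)\le\mu<1/8$. Add one orthogonal atom, so that $\mu_1^w(m)$ is defined. Since $\epsilon_{max}\le1-\beta^2$, Theorem 1 applies to every signal in $\mathbb R^m$ and every $\beta\in[1/2,1]$. Every rate curve therefore satisfies
$$\lambda(\beta)\ge\frac{\beta^2-\mu}{2m}.\tag{9}$$

***Corollary 2:*** For each $\mu>0$ there is $C_\mu$ with the following property. If $m$ is a multiple of $d$, every bounded function $\lambda\ge C_\mu/m$ of Baire class one is a rate curve in some basis of $\mathbb R^m$ with $\mu_1(m-1)\le\mu$ and $m/d$ penalized atoms.

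Thus, up to a constant factor depending on μ, the bound (9) of [1] is the only restriction on a bounded rate curve of Baire class one. The proof is in the Appendix.

## V. Examples: Ideal Priors and Perturbed Signals

In Theorem 3 the penalized atom belongs to the support, and the signal encodes a table exactly. Each of these features can be removed in a redundant dictionary. Throughout this section, λ is any function of Baire class one with values in $[\lambda_0,K\lambda_0]$.

### A. An Ideal Prior

***Corollary 3:*** There are a dictionary and a signal whose unique sparsest representation uses three atoms, such that the rate curve is λ when exactly the other atoms are penalized.

Take $\lambda(1)=K\lambda_0$ and $\lambda(\beta)=\lambda_0$ for $\beta<1$. Then a prior that labels every atom correctly slows MP down by the factor $K$, for every $\beta\in[1/2,1)$. This dictionary does not satisfy the hypothesis of Theorem 1.

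### B. An Open Set of Signals

***Corollary 4:*** There is a dictionary with one penalized atom in which all signals of a nonempty open set have the rate curve λ.

In this dictionary, which depends on λ, the curve is unaffected by sufficiently small noise in the signal. Both proofs are in the Appendix.

## VI. Conclusions

The rate bound of [1] cannot be supplemented by monotonicity, continuity or unimodality of the true rate of Weighted-MP, however small the coherence is assumed to be. Unless P = NP, the parameter search of [1] has no general guarantee either. For Weighted-OMP, the trivial approximation factor is optimal up to $N^c$. For Weighted-MP, the final error cannot be approximated at all.

The constructions have limits. They assume exact arithmetic, the constant $d$ is very large, and the hardness proofs place the good penalties in exponentially short intervals. They say nothing against the observations of [1] on wavelets and footprints, and they do not cover Weighted Basis Pursuit Denoising. They do show that a proof of those observations must use more about the dictionary or the signals than coherence and the reliability of the prior.

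## Appendix

*Proof of Corollary 2:* Let $m=ld$ and $C_\mu=6\log(1/\kappa)$. For a suitable $K$, the proof of Theorem 3 gives a signal $f$ with rate curve $l\lambda$. Take $l$ orthogonal copies of the basis and of $f$. The selections within each copy form a run for $f$.

Because the dictionary is a basis, there is $c>0$ such that the selected atom has correlation at least $c\|r_n\|$. Hence $r_n\to0$, and a copy has residual norm at least $c\|r_n\|$ whenever it is selected. By (3), one iteration leaves at least a fixed fraction of that norm. Since $\|r_n\|$ is nonincreasing, the residual norm of every copy stays within a constant factor of $\|r_n\|$.

Each copy has therefore received $(1+o(1))\log(1/\|r_n\|)/(l\lambda(\beta))$ of the first $n$ iterations. Summing over the $l$ copies gives the rate $\lambda(\beta)$. ■

For the last two proofs, let $f$ be the signal constructed for λ in Theorem 3. By Proposition 1, it has the same rate curve when all atoms except $g^+$ are penalized. Fix $c>0$ such that every $r\in\mathbb R^d$ has weighted correlation at least $c\|r\|$ with some basis atom, for all weights in $[1/2,1]$.

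*Proof of Corollary 3:* Add two orthonormal directions $e,e'$. For small $\eta>0$, add the atom $e$ and the normalizations of
$$\tilde g_\pm=e\pm3e'+\eta(f-g^+).$$
Consider
$$f'=e+\eta f=\tfrac12(\tilde g_++\tilde g_-)+\eta g^+ ,$$
and penalize all atoms except the three on the right.

The weighted correlation of $f'$ with $e$ is $\beta\ge1/2$. The others are at most $1/\sqrt{10}+O(\eta)$. So $e$ is selected, leaving $\eta f$. From then on the residual lies in $\mathbb R^d$, where the new atoms have correlation $O(\eta)\|r_n\|<c\|r_n\|$. They are never selected again, and the rate curve is λ.

There are $d+3$ atoms spanning a space of dimension $d+2$. Up to scaling, their only linear relation is $\tilde g_++\tilde g_--2e-2\eta(f-g^+)=0$. The correlations of $f$ with the gate atoms are at least $1/4$, and the Gram matrix of the basis is $I+O(\kappa)$. For small κ, the expansion of $f$ therefore uses all $2G$ gate atoms. Any other representation of $f'$ uses at least $2G-1>3$ atoms. ■

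*Proof of Corollary 4:* Embed $\mathbb R^d$ in $\mathbb R^{n+1}$, where $n$ is a power of two so large that $\eta=\sqrt{(d-1)/n}<\min(c,1/2)$. Take an orthonormal basis of $f^\perp$ whose first $d-1$ vectors span $f^\perp\cap\mathbb R^d$, and transform it by a normalized Hadamard matrix. This gives an orthonormal basis $b_1,\dots,b_n$ of $f^\perp$ whose projections onto $\mathbb R^d$ have norm η. Add these vectors as unpenalized atoms, keeping $g^-$ as the only penalized atom.

The signals
$$\sum_{i=1}^nx_ib_i+x_{n+1}\frac f{\|f\|},\qquad |x_i|>4|x_{i+1}|>0\quad(1\le i\le n),$$
form an open set. Once $b_1,\dots,b_{j-1}$ have been selected, every original atom has correlation at most $(\frac43\eta+\frac14)|x_j|<|x_j|$. So $b_j$ is selected next.

After $n$ iterations the residual is a nonzero multiple of $f$. The new atoms are never selected again, since $\eta<c$. The rate curve is therefore λ. ■
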